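\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\mathbb{D}_c}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\ec}{\mathcal{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\tc}{\mathcal{T}}
\newcommand{\mm}{\mathcal{M}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{On a Short Proof of Universal Consistency for Expansive Hyperbolic Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyperbolic convolutional networks keep their features in the Poincar\'e disc. Ghosh, Bose and Das stated that truncated least squares over the expansive networks of this kind is strongly universally consistent. Their statement is false as printed, because a bounded prediction is compared with an unbounded label. We compare the two in the tangent space and give a short proof of the corrected statement, with no covering numbers, packing numbers or pseudo-dimension. When biases are added in the tangent space, which is the case that the original argument treats, we obtain the whole theorem under weaker hypotheses. When biases are added by M\"obius addition, as in the original definition of the network, that argument does not apply. We prove consistency there too, with unrestricted weights, but only for depths up to about $m^{1/6}$ on $m$ samples, whereas the original statement allows about $m^{1/3}$.
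\end{abstract}

\section{Introduction}
Deep Convolutional Neural Networks (DCNNs) are built from short filters that are shared across a layer. In one dimension and with one channel, the \textit{expansive convolution} of a filter $w=(w_0,\dots,w_s)$, extended by zeros, with $z\in\rr^n$ is
\begin{equation}\label{eq:conv}
(w*z)_k:=\sum_{i=1}^n w_{k-i}z_i,\qquad k=1,\dots,n+s.
\end{equation}
A layer sends $z$ to $\sigma(w*z+b)$, where $\sigma(u):=\max\{u,0\}$ acts on each coordinate. Lin, Wang, Wang and Zhou \cite{lin} proved that truncated least squares over such networks learns every square-integrable regression problem, with no bound on the weights.

Hierarchical data motivate moving the features to a space of negative curvature \cite{ganea}. Ghosh, Bose and Das \cite{gbd} defined expansive Hyperbolic DCNNs (eHDCNNs) on the Poincar\'e disc of curvature $-c$. Their main result \cite[Theorem 11]{gbd} concerns input dimension $d$, filter length $2\le s\le d$, depths $L_m\to\infty$, and truncation levels $M_m$ tending to $1/\sqrt c$ from below. Put $B_m:=c^{-1/2}\tanh^{-1}(\sqrt c\,M_m)$. The result asserts strong universal consistency provided that, for some $\theta\in(0,1/2)$,
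\begin{equation}\label{eq:old}
\frac{(M_m+B_m)^2}{m^{\theta}}\to0,\qquad
\frac{B_m^4L_m^2(L_m+d)\ln (L_m)\ln(B_mm)}{m^{1-2\theta}}\to0 .
\end{equation}
The argument follows \cite{lin}. It imports a pseudo-dimension theorem, a packing bound, a relative concentration inequality and a universality theorem, and then splits the excess risk into eight terms.

\vspace{5pt}\noindent
\textbf{Contribution} After the necessary correction described in Section \ref{sec:example}, we do the following.
\begin{itemize}
\item We replace the metric entropy estimates and the eight terms by one inequality, obtained by integrating the tail of the residual. For tangent biases, the full theorem then follows from two textbook facts, the Vapnik--Chervonenkis inequality and Warren's bound. The earlier route rests on the second of these and on a refinement of the first. No theorem about neural networks is assumed.
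\item We extend the proof to M\"obius biases by a rescaling and Khovanskii's bound. We know of no earlier proof in this case. The extension covers \eqref{eq:old} when $\theta\ge1/4$. It does \emph{not} cover all the depths allowed when $\theta<1/4$.
\end{itemize}
The proofs are in the Appendix.

\section{A Motivating Example}\label{sec:example}
Two computations determine how the theorem has to be stated. Here $\Exp$ and $\Log$ are the exponential and logarithmic maps at the origin and $\oplus$ is M\"obius addition; see Section \ref{sec:prelim}.

\vspace{5pt}\noindent
\textbf{The Output} In \cite{gbd} a prediction $F(x)$ incurs the loss $(F(x)-\Log y)^2$, and the truncated estimator satisfies $|F|\le M_m<1/\sqrt c$. Let $y$ be the constant $\Exp(2/\sqrt c)$. The optimal risk is $0$, while every such $F$ has risk at least $1/c$. The choice $B_m=\ln m$, $L_m=\lceil\ln m\rceil$ satisfies \eqref{eq:old}, so the printed statement is false. We keep the truncation in the disc and apply $\Log$ to the prediction as well as to the label.

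\vspace{5pt}\noindent
\textbf{The Bias} The network in \cite[Definition 5]{gbd} adds its biases with $\oplus$. However, \cite[Lemma 16]{gbd} takes over the Euclidean covering bound without proof, and the proof of \cite[Lemma 19]{gbd} regards a Euclidean network composed with $\Log$ as an eHDCNN. Both steps are valid when biases are added in the tangent space. The two additions differ: for $c=1$, $u=(\frac12,0)$ and $v=(0,\frac12)$, we have $u\oplus v=(\frac{10}{17},\frac6{17})$, whereas $\Exp(\Log u+\Log v)$ has equal coordinates. We therefore treat both networks.

\section{Related Works}

\subsection*{Consistency of Least Squares}
The closest works are \cite{gbd} and \cite{lin}; pooling is added to the latter in \cite{han}. The proof in \cite{lin} combines \cite{bhlm}, \cite{haussler}, \cite[Theorem 11.4]{gkkw} and \cite{zhou}. Truncation is the standard way to handle unbounded labels \cite[Chapter 10]{gkkw}. The reduction of a real-valued loss to its level sets, on which our simplification rests, is due to Vapnik \cite{vapnik}; see also \cite[Chapter 29]{dgl}.

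\subsection*{Approximation by Convolutional and Hyperbolic Networks}
The idea of stacking ridge directions in one long filter and factoring it is Zhou's \cite{zhou}, and the resulting exact representation of shallow networks is recorded in \cite{han}. We reprove the qualitative part that we need. Universality of networks composed with logarithmic and exponential maps is studied in \cite{kb}. Our rescaling uses the fact, noted in \cite{ganea}, that M\"obius operations have Euclidean limits.

\subsection*{Capacity with Unrestricted Weights}
Warren's bound \cite{warren} was applied to learning in \cite{gj}. Applying it one layer at a time is the method of \cite{bmm,bhlm}. Karpinski and Macintyre \cite{km} used Khovanskii's theory \cite{khov} for networks involving exponentials. We follow their plan for M\"obius biases, and deal with the nonsmoothness of $\sigma$ by a Mayer--Vietoris count of the kind used in \cite{bpr}.

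\section{Preliminaries}\label{sec:prelim}

\noindent
\textbf{Poincar\'e Disc} Fix $c>0$ and let $\dd^n:=\{x\in\rr^n:c\|x\|^2<1\}$. The map
\[
\Exp v:=\tanh(\sqrt c\,\|v\|)\frac{v}{\sqrt c\,\|v\|},\qquad \Exp0:=0,
\]
is a diffeomorphism from $\rr^n$ to $\dd^n$, with inverse $\Log$. M\"obius addition is the smooth operation on $\dd^n$ given by
\[
u\oplus v:=\frac{(1+2c\langle u,v\rangle+c\|v\|^2)u+(1-c\|u\|^2)v}{1+2c\langle u,v\rangle+c^2\|u\|^2\|v\|^2},
\]
whose denominator is positive. For $u,v=O(\epsilon)$ and $\epsilon\to0$, these formulas give
\begin{equation}\label{eq:flat}
\Exp v=v+O(\epsilon^3),\qquad \Log v=v+O(\epsilon^3),\qquad u\oplus v=u+v+O(\epsilon^3).
\end{equation}

\vspace{5pt}\noindent
\textbf{Vapnik--Chervonenkis Inequality} (\cite{vc}, \cite[Theorem 12.5]{dgl}) Let $\rho_m$ be the empirical measure of $m$ independent draws from $\rho$. If a countable class $\mathcal A$ of measurable sets cuts at most $S$ different subsets out of any $m$ points, then for every $\epsilon>0$,
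\begin{equation}\label{eq:vc}
\mathbb P\Big[\sup_{A\in\mathcal A}|\rho(A)-\rho_m(A)|>\epsilon\Big]\le 8S\,e^{-m\epsilon^2/32}.
\end{equation}

\vspace{5pt}\noindent
\textbf{Warren's Bound} (\cite{warren}, \cite[Corollary 2.1]{gj}) For $N\ge W$ and $D\ge1$, any $N$ polynomials of degree at most $D$ on $\rr^W$ realize at most $(8eDN/W)^W$ sign vectors in $\{-1,0,1\}^N$. Since $3^N$ is a trivial bound, the number is at most $(8eDN)^W$ for every $N\ge1$.

\vspace{5pt}\noindent
\textbf{Khovanskii's Bound} (\cite{khov}, \cite[Corollary 3.3]{gv} with $\alpha=1$, $\beta=5$; see also \cite{ln}) The common zero set in $\rr^n$ of finitely many polynomials of degree at most $5$ in $\xi_1,\dots,\xi_n,e^{\xi_1},\dots,e^{\xi_q}$ has at most $2^{q^2}(10n)^{n+q}$ connected components. This is used only for M\"obius biases.

\section{Proposed Method}
Fix $d\ge1$, $s\ge2$ and a compact set $\xx\subset\dd^d$.

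\begin{definition}{\bf Tangent and M\"obius Networks}
A network of depth $L$ has arbitrary filters $w_k\in\rr^{s+1}$ and biases $b_k\in\rr^{d+ks}$ for $1\le k\le L$, and an arbitrary output vector $a\in\rr^{d+Ls}$.
\begin{enumerate}
\item The class $\tc_L$ consists of the functions $f(x)=a\cdot z_L$ on $\xx$, where
\[
z_0=\Log x,\qquad z_k=\sigma(w_k*z_{k-1}+b_k).
\]
\item The class $\mm_L$ consists of the functions $f(x)=a\cdot\Log h_L$ on $\xx$, where
\[
h_0=x,\qquad h_k=\sigma\big(\Exp(w_k*\Log h_{k-1})\oplus\Exp b_k\big).
\]
\end{enumerate}
We write $\hh_L$ for either class. The prediction in the disc is $\Exp f(x)$.
\end{definition}

Let $\pi_Bu:=\max\{-B,\min\{u,B\}\}$. On $\dd^1$ the map $\Log$ is odd and increasing, so
\[
\Log\big(\pi_{M_m}\Exp f\big)=\pi_{B_m}f .
\]
Thus truncating at $M_m\to1/\sqrt c$ in the disc is the same as truncating $f$ at $B_m\to\infty$.

We never estimate the size of the truncated class. We work instead with the \textit{residual sets} of the untruncated networks,
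\[
A_{f,r}:=\{(x,y)\in\xx\times\dd^1:\ |f(x)-\Log y|>r\},\qquad f\in\hh_L,\ r\in\rr .
\]
Let $S(\hh_L,m)$ be the largest number of subsets that they cut out of $m$ points.

\section{Theoretical Analyses}
Let $(x_i,y_i)$, $i\ge1$, be independent draws from a Borel probability measure $\rho$ on $\xx\times\dd^1$, with marginal $\rho_\xx$. Write $t:=\Log y$ and $t_i:=\Log y_i$. The risk and the empirical risk are
\[
\ec(f):=\int(f(x)-t)^2d\rho,\qquad \ec_m(f):=\frac1m\sum_{i=1}^m(f(x_i)-t_i)^2 .
\]
When $t\in L^2(\rho)$, the regression function $f_\rho(x):=\mathbb E[t\mid x]$ is an orthogonal projection of $t$, so
\begin{equation}\label{eq:pyth}
\ec(f)=\ec(f_\rho)+\|f-f_\rho\|^2_{L^2(\rho_\xx)}.
\end{equation}

\begin{definition}
Estimators $\hat f_m$ are \textit{strongly universally consistent} if $\ec(\hat f_m)\to\ec(f_\rho)$ almost surely for every $\rho$ with $t\in L^2(\rho)$.
\end{definition}

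The empirical risk need not attain its infimum. We therefore allow any $f_m\in\hh_{L_m}$ with
\begin{equation}\label{eq:erm}
\ec_m(f_m)\le\inf_{f\in\hh_{L_m}}\ec_m(f)+\delta_m,\qquad\delta_m\to0 .
\end{equation}
This includes every exact minimizer.

\begin{theorem}\label{thm:main}
Let $\kappa=3$ if $\hh_L=\tc_L$, and $\kappa=6$ if $\hh_L=\mm_L$. Suppose that $L_m\to\infty$, $B_m\to\infty$ and
\begin{equation}\label{eq:new}
\frac{B_m^4L_m^{\kappa}\ln m}{m}\to0 .
\end{equation}
Then $\pi_{B_m}f_m=\Log(\pi_{M_m}\Exp f_m)$ is strongly universally consistent.
\end{theorem}

\begin{remark}
The second condition in \eqref{eq:old} gives $R_m:=B_m^4L_m^3\ln m=o(m^{1-2\theta})$. This implies \eqref{eq:new} with $\kappa=3$ for every $\theta\in(0,1/2)$. For tangent biases we thus recover the corrected \cite[Theorem 11]{gbd} in full, without the first condition in \eqref{eq:old} and without $s\le d$. With the identity in place of $\Log$, the same proof gives \cite[Theorem 1]{lin}.
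\end{remark}

\begin{remark}
If $\theta\ge1/4$, then $B_m^4L_m^6\ln m\le R_m^2=o(m)$ for large $m$, so \eqref{eq:old} suffices for M\"obius biases as well. For smaller $\theta$ our result falls short of the stated range. For example, with $B_m=\ln m$ and $L_m=\lceil m^\alpha\rceil$, condition \eqref{eq:old} allows $0<\alpha<1/3$. Theorem \ref{thm:main} covers all these $\alpha$ for $\tc_L$, and $0<\alpha<1/6$ for $\mm_L$.
\end{remark}

The proof has three steps. The first bounds the risk after truncation by the empirical risk before truncation. Put
\[
\Delta_m:=\sup_{f\in\hh_{L_m},\,r\in\rr}|\rho(A_{f,r})-\rho_m(A_{f,r})| .
\]
The supremum is unchanged if $r$ and the parameters of $f$ are required to be rational. Indeed, take networks $f^{(n)}$ with rational parameters and $\sup_\xx|f^{(n)}-f|\le1/n$, and rationals $r_n\in[r+1/n,r+2/n]$. The indicators of $A_{f^{(n)},r_n}$ then converge pointwise to that of $A_{f,r}$. Hence $\Delta_m$ is measurable and \eqref{eq:vc} applies to it.

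\begin{lemma}\label{lem:risk}
For all $f\in\hh_{L_m}$ and $B>0$,
\[
\sqrt{\ec(\pi_Bf)}\le\sqrt{\ec_m(f)+4B^2\Delta_m}+\|t-\pi_Bt\|_{L^2(\rho)} .
\]
\end{lemma}

The second step counts residual sets. Below, $C$ depends only on $d$ and $s$.

\begin{lemma}\label{lem:count}
For all $L,m\ge1$, we have $\ln S(\tc_L,m)\le CL^3\ln(2mL)$.
\end{lemma}

The third step supplies a competitor that is available at every large depth.

\begin{lemma}\label{lem:approx}
The functions $g(x)=\sum_{j=1}^N\alpha_j\sigma(v_j\cdot\Log x+\beta_j)$, with $N\ge1$, $v_j\in\rr^d$ and $\alpha_j,\beta_j\in\rr$, are dense in $L^2(\rho_\xx)$. Each belongs to $\tc_L$ for every $L\ge Nd$.
\end{lemma}

These three lemmas prove the theorem for tangent biases. For M\"obius biases we need two more.

\begin{lemma}\label{lem:scale}
Every function in $\tc_L$ is a pointwise limit of functions in $\mm_L$.
\end{lemma}

\begin{lemma}\label{lem:mcount}
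For all $L,m\ge1$, we have $\ln S(\mm_L,m)\le CL^6\ln(2mL)$.
\end{lemma}

\section{Conclusion \& Future Works}
Once prediction and label are compared in the same space, the consistency of expansive networks follows from a tail integral, a count of signs and the factorization of a real polynomial. For M\"obius biases, we leave open whether $\kappa=6$ can be lowered to $3$. The loss occurs only in Lemma \ref{lem:mcount}, where the dominant term comes from the factor $2^{q^2}$ in Khovanskii's bound. A factor of this type persists in the best general fewnomial bounds known to us \cite{bs,ww}.

\appendix[Proofs]

\begin{proof}[\textbf{Proof of Lemma \ref{lem:risk}}]
Since $|\pi_Bf-\pi_Bt|\le\min\{|f-t|,2B\}$,
\[
\|\pi_Bf-\pi_Bt\|_{L^2(\rho)}^2\le\int_0^{2B}2r\,\rho(A_{f,r})\,dr
\le\int_0^\infty2r\,\rho_m(A_{f,r})\,dr+4B^2\Delta_m=\ec_m(f)+4B^2\Delta_m .
\]
Now apply the triangle inequality in $L^2(\rho)$.
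\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:count}}]
Fix $m$ points $(x_i,y_i)$. Let $\omega\in\rr^W$ list $r$ and the parameters of $f$, so that $W=O(L^2)$. The subset cut out by $A_{f,r}$ is determined by which of the $2m$ functions
\begin{equation}\label{eq:tests}
\omega\mapsto\pm(f(x_i)-t_i)-r,\qquad 1\le i\le m,
\end{equation}
are positive.

We partition $\rr^W$ in $L+1$ rounds. After round $k\le L$, on each cell, every coordinate of every $z_k(x_i)$ will be a polynomial in $\omega$ of degree at most $k$. For $k=0$ this holds with a single cell. In round $k$, the coordinates of the vectors $w_k*z_{k-1}(x_i)+b_k$ are, on each existing cell, at most $m(d+Ls)$ polynomials of degree at most $k$. Split the cell according to their signs. On each new cell, $\sigma$ either keeps a given polynomial or replaces it by $0$, as required. In round $L+1$, split according to the signs of \eqref{eq:tests}, which on each cell are $2m\le m(d+Ls)$ polynomials of degree at most $L+1$.

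Applying Warren's bound to each cell in each round gives
\[
S(\tc_L,m)\le\big(8e(L+1)\,m(d+Ls)\big)^{W(L+1)} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:approx}}]
Write $z=\Log x$, which ranges over the compact set $K=\Log\xx$. Continuous functions are dense in $L^2(\rho_\xx)$, and by the Stone--Weierstrass theorem the functions $e^{v\cdot z}$ span a dense subspace of $C(K)$. Piecewise linear interpolation of the exponential approximates $e^{v\cdot z}$ uniformly on $K$ by linear combinations of $1=\sigma(0\cdot z+1)$ and functions $\sigma(v\cdot z+\beta)$. This proves density.

Identify a filter with $\sum_{i\ge0}w_iX^i$ and a vector with $\sum_{i\ge1}z_iX^i$, so that \eqref{eq:conv} is multiplication of polynomials. Given $g$, set
\[
P(X):=\sum_{j=1}^N\sum_{i=1}^dv_{j,i}X^{jd-i}.
\]
The coefficient of $X^{jd}$ in $P(X)z(X)$ is $v_j\cdot z$. Since $\deg P<Nd\le L$, we can write $P$ as a product of $L$ real polynomials of degree at most $2\le s$, some of them constant. Take these as the filters $w_1,\dots,w_L$, and put $u_k(z):=w_k*\dots*w_1*z$.

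Let $\gamma_0=0$. For $1\le k<L$, choose $\gamma_k\in\rr^{d+ks}$ so large that $u_k+\gamma_k$ has nonnegative coordinates on $K$. Choose $\gamma_L\in\rr^{d+Ls}$ with $\beta_j$ in position $jd$ for each $j$. With the biases $b_k:=\gamma_k-w_k*\gamma_{k-1}$, induction gives $z_k=u_k+\gamma_k$ for $1\le k<L$, and $z_L=\sigma(u_L+\gamma_L)$. Let $a$ have $\alpha_j$ in position $jd$ and zeros elsewhere. Then $a\cdot z_L=g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scale}}]
Take the parameters of $f\in\tc_L$. Multiply $w_1$ and all the biases by $\epsilon>0$, divide $a$ by $\epsilon$, and use the result in a M\"obius network. Fix $x$ and let $\epsilon\to0$. Since $\sigma$ is Lipschitz and positively homogeneous, \eqref{eq:flat} gives $h_k=\epsilon z_k+O(\epsilon^3)$ for $k=1,\dots,L$ by induction. The output is therefore $\epsilon^{-1}a\cdot\Log h_L=f(x)+O(\epsilon^2)$.
\end{proof}

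\begin{proof}[\textbf{Proof of Lemma \ref{lem:mcount}}]
Fix $m$ points and denote the functions \eqref{eq:tests}, now for $f\in\mm_L$, by $G_1,\dots,G_{2m}$. They are locally Lipschitz on $\rr^W$. We must count the patterns $\{j:G_j(\omega)>0\}$. Write $\nu(Z)$ for the number of connected components of $Z$, with $\nu(\emptyset)=0$.

\textit{Thresholds.} Choose one witness $\omega$ for each pattern. Choose $\tau_1,\dots,\tau_{2m}>0$ smaller than every positive value taken by a $G_j$ at a witness, and put
\[
V_J:=\{\omega:G_j(\omega)=\tau_j\text{ for all }j\in J\},\qquad J\subseteq\{1,\dots,2m\}.
\]
A locally Lipschitz image of $\rr^W$ in $\rr^{W+1}$ has measure zero. We may therefore choose the $\tau_j$ so that $V_J=\emptyset$ whenever $|J|>W$.

\textit{Equations.} For scalars $u,v$ in the first line and vectors in the second,
\begin{align*}
u=\sigma(v)&\iff\exists\,p,p'\in\rr:\quad u=p^2,\quad v=p^2-p'^2,\quad pp'=0,\\
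u=\Exp v&\iff\exists\,\lambda,p\in\rr:\quad u=\lambda v,\quad p^2=4c\|v\|^2,\quad\lambda p(e^p+1)=2(e^p-1).
\end{align*}
The second line also expresses $v=\Log u$. Convolutions and inner products are quadratic, and $h=u\oplus v$ has degree $5$ once its denominator is cleared. Introduce unknowns for all intermediate vectors of the network. The condition $G_j=\tau_j$ then becomes the solvability of a system of degree at most $5$, with $O(L^2)$ extra unknowns and $3L+1$ exponentials. Hence, for $|J|\le W$, the set $V_J$ is a projection of a zero set as in Khovanskii's bound, with $n=O(L^4)$ and $q=O(L^3)$. Projection does not increase $\nu$, so
\begin{equation}\label{eq:VJ}
\nu(V_J)\le e^{O(L^6)} .
\end{equation}
An inequality can be written as $G_j-\tau_j=\pm p^2$ with a new unknown $p$. So every set defined by conditions $G_j\ge\tau_j$, $G_j\le\tau_j$ or $G_j=\tau_j$ is closed and has finitely many components.

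\textit{Counting.} For any such set $Z$ and any $j$,
\begin{equation}\label{eq:mv}
\nu(Z\cap\{G_j\ge\tau_j\})+\nu(Z\cap\{G_j\le\tau_j\})\le\nu(Z)+\nu(Z\cap\{G_j=\tau_j\}).
\end{equation}
To see this, form the bipartite graph whose vertices are the components of the two sets on the left. Each component of their intersection gives an edge, joining the two components that contain it. The connected pieces of the graph partition $Z$ into finitely many nonempty closed sets, so there are at most $\nu(Z)$ pieces. In any graph the number of vertices is at most the number of pieces plus the number of edges, which gives \eqref{eq:mv}.

For $I\subseteq\{1,\dots,2m\}$, let $Z_I$ be the set where $G_j\ge\tau_j$ for $j\in I$ and $G_j\le\tau_j$ for $j\notin I$. If $I$ is a pattern, then $Z_I$ contains its witness. Applying \eqref{eq:mv} for $j=1,\dots,2m$ in turn, and then \eqref{eq:VJ}, we see that the number of patterns is at most
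\[
\sum_I\nu(Z_I)\le\sum_J\nu(V_J)\le(2m+1)^We^{O(L^6)} .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By \eqref{eq:new}, $L_m\le m$ for large $m$. By \eqref{eq:new} and Lemma \ref{lem:count} or \ref{lem:mcount}, both $\ln S(\hh_{L_m},m)$ and $\ln m$ are $o(m/B_m^4)$. For each $\eta>0$ and all large $m$, \eqref{eq:vc} therefore gives
\[
\mathbb P[B_m^2\Delta_m>\eta]\le8S(\hh_{L_m},m)\,e^{-\eta^2m/(32B_m^4)}\le m^{-2}.
\]
By the Borel--Cantelli lemma, $B_m^2\Delta_m\to0$ almost surely. Also $\|t-\pi_{B_m}t\|_{L^2(\rho)}\to0$ by dominated convergence.

Fix $\epsilon>0$. By Lemma \ref{lem:approx} and \eqref{eq:pyth}, some $g$ with $\ec(g)\le\ec(f_\rho)+\epsilon$ lies in $\tc_{L_m}$ for all large $m$. For these $m$, \eqref{eq:erm} gives $\ec_m(f_m)\le\ec_m(g)+\delta_m$, where in the M\"obius case we use Lemma \ref{lem:scale} at the $m$ sample points. By the strong law of large numbers, $\ec_m(g)\to\ec(g)$ almost surely. Lemma \ref{lem:risk} now yields
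\[
\limsup_{m\to\infty}\ec(\pi_{B_m}f_m)\le\ec(g)\le\ec(f_\rho)+\epsilon\qquad\text{almost surely.}
\]
Let $\epsilon\to0$ along a sequence. Since $\ec(\pi_{B_m}f_m)\ge\ec(f_\rho)$ by \eqref{eq:pyth}, the theorem follows.
\end{proof}

\end{document}
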